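\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mbf}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}

\title{A Short Proof of Periodic Subspace Oscillations in\\ Deep Linear Networks Beyond the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deep linear network is trained by gradient descent with a learning rate above the stability threshold, its leading singular values can oscillate while the others stay fixed. \citet{ghosh} described this steady state as a $2$-period orbit in a subspace whose rank is set by the learning rate. We give a short and elementary proof of their theorem. The idea is to prescribe the ratio of the two points of the orbit and solve for the learning rate. The answer is an explicit monotone function, which gives the threshold, existence and uniqueness together. Balancedness across layers follows from periodicity in a few lines. The proof needs no root search, Hessian spectrum or estimate on the balancing gap, and it covers every depth and a range of learning rates containing the original one. We also correct a factor in the printed orbit equation. Convergence to the orbit from a small initialization is a separate question: it fails on part of the original range, and we prove it on an explicit subrange.
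\end{abstract}

\tableofcontents

\section{Introduction}

On a quadratic loss with curvature $S$, gradient descent (GD) with learning rate $\eta$ multiplies the error by $1-\eta S$ at each step, and so diverges when $\eta>2/S$. Neural networks behave differently. \citet{cohen} found that the top eigenvalue of their Hessian typically rises to about $2/\eta$ and stays there while training continues, a regime called the ``edge of stability'' (EOS). If even the flattest minimum has curvature above $2/\eta$, then no minimum is stable, and GD may oscillate forever.

Deep linear networks (DLNs) are a setting in which such oscillations can be described exactly. For a network of depth $L$ and a target with singular values $\sigma_{\star,i}$, the relevant curvatures are $S_i=L\sigma_{\star,i}^{2-2/L}$. Theorem~1 of \citet{ghosh} describes the steady state when $2/\eta$ lies between $S_{p+1}$ and $S_p$: the first $p$ singular values alternate between two levels, and the rest equal their targets. Their argument reduces to balanced layers, a step justified by a long estimate on the sharpness of gradient flow solutions. It then looks for sign changes of a high-degree rational function in two separate intervals. Supporting lemmas compute the Hessian spectrum and verify a fourth-order criterion of \citet{chenbruna}.

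In this work, we observe that the orbit equations are hard to solve for the orbit but easy to solve for $\eta$. Our contributions are the following.

\begin{itemize}
\item \textbf{One Formula for the Orbit.} If the two points of the orbit have ratio $e^{2s}$, then $2/\eta=S_i\,\Phi(s)$ for an explicit function $\Phi$ that decreases from $1$ to $0$. The orbit therefore exists exactly when $\eta>2/S_i$, and it is unique.

\item \textbf{Periodicity Forces Balancing.} Adding the two update equations of a $2$-period orbit shows that an oscillating singular value is the same in every layer. This replaces the analysis of the balancing gap.

\item \textbf{Scope of the Theorem.} The original theorem concerns the steady state, and we prove it on its whole range. An example shows that GD need not reach this state on the whole range. As a complement, which the main proof does not use, we show that it does for generic small initialization scales when $2/\eta\ge0.92\,S_1$.
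\end{itemize}

Related work, and the ideas that we borrow from it, are discussed in Appendix~\ref{app:related}.

\section{Notation and Problem Setup}

\paragraph{Notation.}
Vectors and matrices are set in bold, $[L]=\{1,\dots,L\}$, and $\mbf 1\in\R^L$ is the all-ones vector. For $\w\in\R^L$ we put $\pi(\w)=w_1\cdots w_L$.

\paragraph{Deep Matrix Factorization Loss.}
Fix a depth $L\ge2$ and a target $\mbf M_\star\in\R^{d\times d}$ of rank $r\geq 1$. Its full SVD is $\mbf M_\star=\mbf U_\star\mbf\Sigma_\star\mbf V_\star^\top=\sum_i\sigma_{\star,i}\mbf u_{\star,i}\mbf v_{\star,i}^\top$, with $\sigma_{\star,1}\ge\dots\ge\sigma_{\star,r}>0$. We set $\sigma_{\star,i}=0$ for all $i>r$, and $S_i=L\sigma_{\star,i}^{2-2/L}$. For weights $\mbf\Theta=(\mbf W_1,\dots,\mbf W_L)$, each of size $d\times d$, the loss is
\[
f(\mbf\Theta)=\tfrac12\|\mbf W_{L:1}-\mbf M_\star\|_{\mathsf F}^2,
\qquad \mbf W_{j:i}=\mbf W_j\cdots\mbf W_i,
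\]
where an empty product is the identity.

\paragraph{Optimization.}
We write the learning rate as $\eta=2/K$ with $K>0$. One step of GD subtracts $\eta\nabla_{\mbf W_\ell}f$ from each $\mbf W_\ell$, where
\begin{equation}\label{eq:grad}
\nabla_{\mbf W_\ell}f=\mbf W_{L:\ell+1}^\top(\mbf W_{L:1}-\mbf M_\star)\mbf W_{\ell-1:1}^\top .
\end{equation}

\paragraph{Initialization.}
We use the two schemes of \citet{ghosh}, with a scale $\alpha>0$. Both set $\mbf W_\ell(0)=\alpha\mbf I_d$ for $\ell<L$. The \emph{unbalanced} initialization sets $\mbf W_L(0)=\mbf 0$. The \emph{balanced} initialization sets $\mbf W_L(0)=\alpha\mbf I_d$ and, as in their Proposition~4, is used for targets with $\mbf U_\star=\mbf V_\star$.

\section{Periodic Orbits Beyond the Edge of Stability}

\subsection{Assumptions and Analytical Tools}

We need two tools: the standard reduction to singular values, and a lemma that lists all positive $2$-period orbits of the reduced dynamics.

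\subsubsection{Singular Vector Alignment}\label{sec:align}

Call the weights \emph{aligned} if $\mbf W_\ell=\mbf Q_{\ell+1}\mbf D_\ell\mbf Q_\ell^\top$, where each $\mbf D_\ell$ is diagonal, each $\mbf Q_\ell$ is orthogonal, $\mbf Q_1=\mbf V_\star$ and $\mbf Q_{L+1}=\mbf U_\star$. This is the singular vector stationary set in which \citet{ghosh} work. Both initializations are aligned, with $\mbf Q_2=\dots=\mbf Q_L=\mbf V_\star$. At aligned weights, \eqref{eq:grad} becomes
\[
\nabla_{\mbf W_\ell}f=\mbf Q_{\ell+1}\Big((\mbf D_L\cdots\mbf D_1-\mbf\Sigma_\star)\prod_{k\ne\ell}\mbf D_k\Big)\mbf Q_\ell^\top ,
\]
so GD changes only the diagonal factors. Let the $i$-th \emph{mode} $\w_i\in\R^L$ list the $i$-th diagonal entries of $\mbf D_1,\dots,\mbf D_L$. Then $\mbf W_{L:1}=\sum_i\pi(\w_i)\mbf u_{\star,i}\mbf v_{\star,i}^\top$, and each mode evolves on its own by
\begin{equation}\label{eq:mode}
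\w\mapsto\w+\eta\,(\sigma-\pi(\w))\nabla\pi(\w),\qquad\sigma=\sigma_{\star,i}.
\end{equation}
A \emph{balanced} mode $\rho\mbf 1$ is sent to $F(\rho)\mbf 1$, where
\begin{equation}\label{eq:F}
F(\rho)=\rho\,z(\rho),\qquad z(\rho)=1+\eta(\sigma-\rho^L)\rho^{L-2}.
\end{equation}
The balanced minimum is $\rho=\sigma^{1/L}$.

To make ``steady state'' precise, we say that an aligned trajectory \emph{settles} if $\w_i(2t)$ and $\w_i(2t+1)$ converge for every $i$, with limits whose entries are nonnegative, and positive when $i\le r$. The sign conditions say that the limiting entries are singular values and that no direction of the target has been lost.

\subsubsection{Solving for the Learning Rate}

For $s\ge0$, define
\[
c_n(s)=\frac{\cosh(ns)}{\cosh((2L-1)s)},\qquad
\Phi(s)=c_{L-1}(s)^{1-2/L}\cdot\frac1L\sum_{\ell=1}^{L}c_{L+1-2\ell}(s).
\]

\begin{lemma}[All Positive $2$-Period Orbits]\label{lem:orbit}
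Let $\sigma>0$ and $S=L\sigma^{2-2/L}$. The map \eqref{eq:mode} exchanges two distinct points of $(0,\infty)^L$ if and only if $K<S$. In that case the pair is unique. It consists of $\rho_1\mbf 1$ and $\rho_2\mbf 1$, where
\[
\rho_1=(\sigma c_{L-1}(s))^{1/L}e^{-s},\qquad \rho_2=(\sigma c_{L-1}(s))^{1/L}e^{s},
\]
and $s>0$ is the unique solution of $\Phi(s)=K/S$. Moreover, $\rho_1^L<\sigma<\rho_2^L<2\sigma$.
\end{lemma}

The proof is in Appendix~\ref{app:main}.

\subsection{Main Results}

Applying the lemma to each mode gives the theorem.

\begin{theorem}[Rank-$p$ Periodic Subspace Oscillations]\label{thm:main}
Let $p\in[r]$ and $\eta=2/K>0$, where $S_{p+1}\le K<S_p$. For $i\le p$, let $z_i$ be the function $z$ in \eqref{eq:F} with $\sigma=\sigma_{\star,i}$, and put
\[
g_i(\rho)=\rho^L\,\frac{1+z_i(\rho)^{2L-1}}{1+z_i(\rho)^{L-1}}-\sigma_{\star,i}.
\]
\begin{enumerate}
\item[(a)] Apart from $\sigma_{\star,i}^{1/L}$, the function $g_i$ has exactly two roots with $\rho>0$ and $z_i(\rho)>0$. They satisfy
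\[
0<\rho_{i,1}<\sigma_{\star,i}^{1/L}<\rho_{i,2}<(2\sigma_{\star,i})^{1/L}.
\]
\item[(b)] GD on $f$ has an aligned and balanced $2$-period orbit, along which
\begin{equation}\label{eq:decomp}
\mbf W_{L:1}=\underbrace{\sum_{i=1}^p\rho_{i,j}^L\,\mbf u_{\star,i}\mbf v_{\star,i}^\top}_{\text{oscillating}}
+\underbrace{\sum_{k=p+1}^d\sigma_{\star,k}\,\mbf u_{\star,k}\mbf v_{\star,k}^\top}_{\text{stationary}},\qquad j\in\{1,2\}.
\end{equation}
\item[(c)] Suppose that an aligned trajectory, balanced or not, settles, and that $\pi(\w_i(t))\ne\sigma_{\star,i}$ for all $i\le p$ and all $t$. Then the limits of $\mbf W_{L:1}(t)$ along even and odd times are given by \eqref{eq:decomp}, up to exchanging $\rho_{i,1}$ and $\rho_{i,2}$ for some indices $i$. For either initialization, the second hypothesis holds for all but countably many $\alpha$.
\end{enumerate}
\end{theorem}

The whole proof consists of Section~\ref{sec:align} and Appendix~\ref{app:main}. The exchange in (c) is needed because the modes are independent, so each has its own phase. Since $\Phi$ decreases, the ratio $\rho_{i,2}/\rho_{i,1}$ increases strictly with both $\eta$ and $\sigma_{\star,i}$: stronger features oscillate more.

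\paragraph{Relation to the Original Statement.}
Parts (a) and (b) are Theorem~1 of \citet{ghosh}, and part (c) supplies the passage from an unbalanced start to a balanced oscillation. There are three points of comparison.

First, we drop their assumptions that $K>S_p/(2\sqrt2)$ and that the singular values are distinct, and we allow $K=S_{p+1}$.

Second, their printed $g$ has $\eta L$ where $z_i$ has $\eta$. The proof of (a) uses only $K<S_i$, so it also applies with $K/L$ in place of $K$. Hence the printed function has roots in the two stated intervals as well. However, those roots form the orbit for the learning rate $L\eta$, which has a different value of $s$. By \eqref{eq:F}, the factor $L$ must be removed to describe GD with learning rate $\eta$.

Third, their theorem describes a steady state, as they explain in their conclusion, and their proof starts from the condition that two steps return to the same point. It cannot be read as a guarantee of convergence on the whole range, because that statement is false (Section~\ref{sec:example}). The following complement gives such a guarantee on a smaller range.

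\begin{proposition}[Convergence from Small Initialization]\label{prop:conv}
Let $\kappa_L=\Phi\big(\frac{\ln2}{4(L-1)}\big)$. Then $\kappa_L\le(4+3\sqrt2)/9<0.92$. If $K>\kappa_LS_1$, the trajectory from either initialization settles for all sufficiently small $\alpha$. When also $S_{p+1}\le K<S_p$, the conclusion of Theorem~\ref{thm:main}(c) therefore holds for all sufficiently small $\alpha$ outside a countable set.
\end{proposition}

The proof is in Appendix~\ref{app:conv}. For $L=2$ we get $1/\kappa_2=\sqrt{4.5}-1$, which is the constant in Theorem~2 of \citet{chenbruna}.

\section{A Worked Example}\label{sec:example}

Take $L=2$, $d=r=p=1$ and $\mbf M_\star=1$. The range of \citet{ghosh} is then $1<\eta<2\sqrt2$, and $F(\rho)=(1+\eta)\rho-\eta\rho^3$. The facts below about this cubic map are known; see \citet[Section~2]{hofmann}.

\paragraph{The Orbit.}
Here $\Phi(s)=c_1(s)=1/(2\cosh2s-1)$ and $K/S=1/\eta$. Lemma~\ref{lem:orbit} gives $\rho_1\rho_2=1/\eta$ and $\rho_1^2+\rho_2^2=1+1/\eta$.

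\paragraph{Failure of Convergence.}
These identities yield $F'(\rho_1)F'(\rho_2)=9-2(1+\eta)^2$, so the orbit repels when $\eta>\sqrt5-1$. At $\eta=2$ we have $F(\sqrt2\sin\phi)=\sqrt2\sin3\phi$. The balanced initialization with $\alpha=\sqrt2\sin\phi$ therefore gives
\[
\mbf W_{2:1}(t)=2\sin^2(3^t\phi).
\]
Almost every number is normal in base $3$, so this sequence is dense in $[0,2]$ for almost every $\alpha\in(0,1)$. Thus the hypothesis that the trajectory settles cannot be removed from Theorem~\ref{thm:main}(c).

\section{Conclusion and Limitations}

We proved the rank-$p$ oscillation theorem for DLNs from two observations: a positive $2$-period orbit of a mode must be balanced, and its learning rate is an explicit monotone function of the ratio of its two points.

Like the original result, ours concerns aligned weights, and it says nothing about perturbations that rotate the singular vectors. Uniqueness is asserted only among orbits that do not change sign. Finally, Proposition~\ref{prop:conv} gives a sufficient condition for convergence. We do not determine the largest range of learning rates on which the orbit attracts.

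{\small
\begin{thebibliography}{99}

\bibitem[Chen and Bruna(2023)]{chenbruna}
L.~Chen and J.~Bruna. Beyond the edge of stability via two-step gradient updates. In \emph{ICML}, 2023. arXiv:2206.04172.

\bibitem[Chen et~al.(2023)]{chenchaos}
X.~Chen, K.~Balasubramanian, P.~Ghosal, and B.~Agrawalla. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687, 2023.

\bibitem[Cohen et~al.(2021)]{cohen}
J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. In \emph{ICLR}, 2021.

\bibitem[Coppel(1955)]{coppel}
W.~A. Coppel. The solution of equations by iteration. \emph{Proc. Cambridge Philos. Soc.}, 51:41--43, 1955.

\bibitem[Ghosh et~al.(2025)]{ghosh}
A.~Ghosh, S.~M. Kwon, R.~Wang, S.~Ravishankar, and Q.~Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.

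\bibitem[Hofmann(2026)]{hofmann}
T.~Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.

\bibitem[Kreisler et~al.(2023)]{kreisler}
I.~Kreisler, M.~S. Nacson, D.~Soudry, and Y.~Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. In \emph{ICML}, 2023.

\bibitem[Litman(2026)]{litman}
E.~Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

\bibitem[MacDonald et~al.(2025)]{macdonald25}
L.~E. MacDonald, H.~Min, L.~Palma, S.~Tarmoun, Z.~Xu, and R.~Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506, 2025.

\bibitem[MacDonald and Vidal(2026)]{macdonald26}
L.~E. MacDonald and R.~Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

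\bibitem[Mulayoff and Michaeli(2020)]{mulayoff}
R.~Mulayoff and T.~Michaeli. Unique properties of flat minima in deep networks. In \emph{ICML}, 2020.

\bibitem[Saxe et~al.(2014)]{saxe}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In \emph{ICLR}, 2014.

\bibitem[Wang et~al.(2021)]{wang}
Y.~Wang, M.~Chen, T.~Zhao, and M.~Tao. Large learning rate tames homogeneity: Convergence and balancing effect. arXiv:2110.03677, 2021.

\end{thebibliography}
}

\appendix

\section{Discussion on Related Work}\label{app:related}

\paragraph{Two-Period Orbits of Gradient Descent.}
The closest work is \citet{ghosh}. The theorem, the function $g$ and the ratio $z$ are theirs. Choosing the learning rate to fit a given orbit is an idea found in \citet{chenbruna}, locally for general scalar losses and explicitly at depth two. \citet{litman} writes an orbit in terms of a center and a half-amplitude, and eliminates the center near a critical point by the implicit function theorem. Our substitution is a multiplicative version of this reduction, in which the center can be eliminated exactly at every amplitude. We are not aware of an earlier appearance of the formula $K=S\,\Phi(s)$ at general depth.

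\paragraph{Stability and Convergence.}
\citet{chenchaos} classify the phases of the cubic map that arises at depth two. \citet{hofmann} gives the depth-two orbit in radicals, and studies deeper chains through quotient maps, a large-depth limit and Schwarzian derivatives. \citet{macdonald25} and \citet{macdonald26} use normal forms to prove local convergence to a $2$-period orbit when $\eta$ is slightly above the first threshold. Their results do not require alignment. The principle behind Proposition~\ref{prop:conv}, that $2$-period orbits control the convergence of an interval map, goes back to \citet{coppel}.

\paragraph{Deep Linear Networks.}
The reduction to independent modes is due to \citet{saxe}. The balancing effect of large learning rates was studied by \citet{wang}, \citet{chenbruna}, \citet{kreisler} and \citet{ghosh}. The recursion for the balancing gap in Appendix~\ref{app:conv} comes from this line of work. The AM--GM step in the proof of Theorem~\ref{thm:main}(c) expresses the known fact that balanced minima are flattest \citep{mulayoff,ghosh}. No result from these papers is assumed in the proofs below.

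\section{Deferred Proofs}

\subsection{Proofs for Periodic Orbits}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
\textbf{Balancing.} Suppose that \eqref{eq:mode} exchanges positive vectors $\w\ne\w'$. Since $w_\ell\,\partial_\ell\pi(\w)=\pi(\w)$, the numbers
\[
a=w_\ell(w'_\ell-w_\ell)\qquad\text{and}\qquad a'=w'_\ell(w_\ell-w'_\ell)
\]
do not depend on $\ell$. Their sum is $-(w'_\ell-w_\ell)^2$, which is nonzero because $\w\neq\w'$. Hence $w_\ell^2=-a^2/(a+a')$ does not depend on $\ell$. So $\w$ is balanced, and so is its image $\w'$.

\medskip\noindent
\textbf{Solving for $K$.} Write any pair $0<\rho_1<\rho_2$ as $\rho_1=\mu e^{-s}$ and $\rho_2=\mu e^{s}$, with $\mu,s>0$. The map $F$ exchanges them if and only if
\begin{equation}\label{eq:cycle}
\rho_1^{L-1}(\sigma-\rho_1^L)=\rho_2^{L-1}(\rho_2^L-\sigma)=\tfrac K2(\rho_2-\rho_1).
\end{equation}
The first equality says $\sigma(\rho_1^{L-1}+\rho_2^{L-1})=\rho_1^{2L-1}+\rho_2^{2L-1}$, that is, $\mu^L=\sigma c_{L-1}(s)$. When it holds, the common value $A$ of its two sides satisfies $A(\rho_1^{1-L}+\rho_2^{1-L})=\rho_2^L-\rho_1^L$. The second equality then says
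\begin{equation}\label{eq:K}
K=\frac{2}{\rho_1^{1-L}+\rho_2^{1-L}}\cdot\frac{\rho_2^L-\rho_1^L}{\rho_2-\rho_1}
=\mu^{2L-2}\sum_{\ell=1}^{L}\frac{\cosh((L+1-2\ell)s)}{\cosh((L-1)s)}
=S\,\Phi(s),
\end{equation}
where we expanded the second fraction as a geometric sum and paired opposite exponents. Thus the exchanged pairs correspond one-to-one to the solutions $s>0$ of $\Phi(s)=K/S$.

For $|n|<N=2L-1$, the function $c_n$ decreases strictly from $1$ to $0$ on $[0,\infty)$, since $(\ln c_n)'=n\tanh ns-N\tanh Ns<0$ for $s>0$. As $1-2/L\ge0$, the same is true of $\Phi$. So there is one solution if $K<S$, and none otherwise.

\medskip\noindent
\textbf{Bounds.} The right side of \eqref{eq:cycle} is positive, so $\rho_1^L<\sigma<\rho_2^L$. Its first equality then gives $\rho_2^L-\sigma=(\rho_1/\rho_2)^{L-1}(\sigma-\rho_1^L)<\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $K<S_i$ exactly when $i\le p$. We omit the index of the mode when it is clear.

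\medskip\noindent
\textbf{(a)} Adding two consecutive increments of $F$ gives
\[
F(F(\rho))-\rho=-\eta\,\rho^{L-1}\big(1+z(\rho)^{L-1}\big)\,g(\rho).
\]
So the roots with $\rho>0$ and $z(\rho)>0$ are the fixed point $\sigma^{1/L}$ and the points of positive $2$-period orbits. Now apply Lemma~\ref{lem:orbit}.

\medskip\noindent
\textbf{(b)} Take aligned weights with $\w_i=\rho_{i,1}\mbf 1$ for $i\le p$ and $\w_k=\sigma_{\star,k}^{1/L}\mbf 1$ for $k>p$. The first $p$ modes alternate by Lemma~\ref{lem:orbit}, and the others are fixed.

\medskip\noindent
\textbf{(c)} By continuity, \eqref{eq:mode} exchanges the even and odd limits $\w,\w'$ of each mode. If $\w=\w'$, then $(\sigma-\pi(\w))\pi(\w)=0$, and so $\pi(\w)=\sigma$, because $\w$ is positive whenever $\sigma>0$. By Lemma~\ref{lem:orbit}, it thus suffices to show that $\w=\w'$ exactly for the modes $i>p$.

For $p<i\le r$, equality follows from the lemma. For $i>r$ we have $\sigma=0$, so the update cannot increase any entry of a nonnegative vector, and again $\w=\w'$. Now let $i\le p$ and suppose that $\w=\w'$. The residual $e(t)=\pi(\w(t))-\sigma$ is nonzero and tends to $0$. But the mean value theorem and the AM--GM inequality give
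\[
\frac{e(t+1)}{e(t)}\longrightarrow1-\eta\|\nabla\pi(\w)\|^2
=1-\eta\sum_{\ell=1}^L\frac{\sigma^2}{w_\ell^2}\le1-\eta S_i<-1,
\]
which is a contradiction.

Finally, under either initialization, each $e(t)$ is a polynomial in $\alpha$ that equals $-\sigma\neq0$ at $\alpha=0$. These polynomials have countably many roots in total.
\end{proof}

\subsection{Proof of Convergence from Small Initialization}\label{app:conv}

This section is not needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Put $\tau=(\ln2)/4$ and $\theta=L/(L-1)\in(1,2]$. From $c_0^{2/\theta}\le\Phi\le c_{L-1}^{2/\theta}$ and the convexity of $\ln\cosh$, we get
\[
\frac1{1.3}<\frac1{\cosh^23\tau}\le\kappa_L\le\Big(\frac{\cosh\tau}{\cosh((1+\theta)\tau)}\Big)^{2/\theta}
\le\Big(\frac{\cosh\tau}{\cosh2\tau}\Big)^2=\frac{4+3\sqrt2}9 .
\]
A mode with $\sigma=0$ is constant under the unbalanced initialization. Under the balanced one it follows $\rho\mapsto\rho(1-\eta\rho^{2L-2})$, and decreases to $0$ when $\alpha$ is small.

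So fix a mode with $\sigma>0$. Replacing $\w$ by $\sigma^{-1/L}\w$ and $\eta$ by $\eta\sigma^{2-2/L}$ preserves $K/S$, and lets us assume $\sigma=1$. Then $S=L$ and $K>\kappa_LL$, so $\eta<1.3$.

\medskip\noindent
\textbf{The Shape of $F$.} We have $F(\rho)>\rho$ on $(0,1)$ and $F(\rho)<\rho$ on $(1,\infty)$. The function
\[
\rho^{2-L}F'(\rho)=\rho^{2-L}+\eta(L-1)-\eta(2L-1)\rho^L
\]
decreases strictly on $(0,\infty)$ and changes sign. So $F$ increases up to some point $\gamma>0$ and decreases afterwards. Let $B=\max_{[0,1]}F$. If $\gamma\ge1$, then $B=1$. If $\gamma<1$, then $B=F(\gamma)>1$, and we claim that $F(B)>\gamma$.

Suppose not. Since $F(F(\rho))>\rho$ for small $\rho>0$, the map $F\circ F$ has a fixed point in $(0,\gamma]$. This is the point $\rho_1=\mu e^{-s}$ of Lemma~\ref{lem:orbit}. From $\Phi(s)>\kappa_L$ we get $T:=e^{2(L-1)s}<\sqrt2$. Equation \eqref{eq:K} gives $K\le L\mu^{2L-2}=LT\rho_1^{2L-2}$. Together with Bernoulli's inequality, this yields
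\[
F'(\rho_1)=1+(L-1)(e^{2s}-1)-\eta L\rho_1^{2L-2}\le T-2/T<0,
\]
which contradicts $\rho_1\le\gamma$. This proves the claim.

In both cases $F>0$ on $[1,B]$. We can therefore fix $\varepsilon\in(0,1/3)$ so small that $F$ maps $J=[\varepsilon,B+\varepsilon]$ into its interior. On $J$ we have $-1<z-1\le\eta<1.3$.

\medskip\noindent
\textbf{Trapping the Trajectory.} The first $L-1$ entries of the mode stay equal. Call their value $y=m+\delta$, and call the last entry $x=m-\delta$. With $q=\eta(1-xy^{L-1})y^{L-2}$, the update is $x'=x+qy$ and $y'=y+qx$, or equivalently
\[
m'=m(1+q),\qquad\delta'=\delta(1-q).
\]
When $\delta=0$, we have $q=z(m)-1$ and $m'=F(m)$.

For small $\alpha$, after one step we have $x,y>0$, $m<\varepsilon$ and $|\delta|\le\alpha$. As long as $m<\varepsilon$, we have $0<\eta(1-(2\varepsilon)^L)y^{L-2}\le q<2$. During this phase $x$ and $y$ increase, $q$ stays bounded away from $0$, and $|\delta|$ does not increase. So $m$ eventually enters $[\varepsilon,3\varepsilon]$, and at that time
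\begin{equation}\label{eq:trap}
m\in J,\qquad|m\delta|\le3\varepsilon\alpha .
\end{equation}
Conditions \eqref{eq:trap} imply $|\delta|\le3\alpha$. For sufficiently small $\alpha$, uniform continuity shows that they also imply $x,y\ge\varepsilon/2$, $m'\in J$ and $|q|\le1.4$. Since $m'\delta'=(1-q^2)m\delta$, conditions \eqref{eq:trap} hold from then on, and $|m\delta|$ is nonincreasing.

\medskip\noindent
\textbf{Case 1: $|m\delta|$ Has a Positive Limit.} Then $|1-q^2|\to1$, and $q^2\le1.96$ forces $q\to0$. Hence $xy^{L-1}\to1$. Also $y^2-x^2=4m\delta$ eventually has constant sign, so it converges. On the positive branch of the curve $xy^{L-1}=1$, the quantity $y^2-x^2$ increases strictly with $y$. The bounded sequence $(x,y)$ therefore has only one limit point, and converges to it.

\medskip\noindent
\textbf{Case 2: $\delta\to0$.} Now $m(t+1)=F(m(t))+o(1)$, so the compact set $\Omega\subset J$ of limit points of $m(t)$ satisfies $F(\Omega)=\Omega$. Write $\max\Omega=F(\omega)$ with $\omega\in\Omega$. Then $F(\omega)\ge\omega$, so $\omega\le1$ and $\max\Omega\le B$. In the same way, $\min\Omega$ is the image of a point of $[1,B]$. Hence $\Omega\subset[F(B),B]$.

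If $\gamma\ge1$, this says that $m(t)\to1$. If $\gamma<1$, the interval $[F(B),B]$ lies in $(\gamma,\infty)$ by the claim, and $F$ maps it into itself. So $G=F\circ F$ is increasing on a neighborhood of it, and $m(2t+2)=G(m(2t))+o(1)$.

Suppose that $m(2t)$ does not converge. The polynomial $G$ has finitely many fixed points, so we can choose $\xi$ strictly between the lower and upper limits of $m(2t)$ with $G(\xi)\ne\xi$. If $G(\xi)>\xi$, then for large $t$ the inequality $m(2t)\ge\xi$ implies $m(2t+2)>\xi$. The sequence then stays above $\xi$ from some time on, which contradicts the choice of $\xi$. The case $G(\xi)<\xi$ is symmetric. So the even iterates converge, and by continuity so do the odd ones.

In both cases the limits have entries at least $\varepsilon/2$. Choosing $\alpha$ small enough for each of the finitely many modes shows that the trajectory settles.
\end{proof}

\end{document}
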